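# Winding inequalities and exactness of the Lovász–Schrijver $M(K,K)$ operator for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Letchford, Rossi and Smriglio showed that the $M(K,K)$ operator, applied to the clique relaxation of the stable set problem, implies all web inequalities. We extend their theorem to a much larger class, the *winding* inequalities, which contains facets that are neither lifted web inequalities nor clique-disjunctive cuts. We deduce that one application of the operator gives the entire stable set polytope for the disjointness graph of any finite family of open circular arcs in which no three arcs cover the circle, or in which no arc properly contains another. We prove the same for near-bipartite graphs. For collections of arcs closed under taking subarcs, the covering condition is best possible: if it fails, then products of any fixed number of constraints are insufficient for some finite subfamily.

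**Keywords** Lovász–Schrijver operators · Stable set problem · Web inequalities · Circular-arc graphs

**Mathematics Subject Classification** 90C27 · 90C57

## 1 Introduction

A *stable set* in a graph $G=(V,E)$ is a set of vertices that contains no edge. Finding one of maximum weight is NP-hard, and much effort has gone into relaxations of the *stable set polytope* $\mathrm{STAB}(G)$, the convex hull of the incidence vectors of stable sets.

Lovász and Schrijver [12] introduced several operators for strengthening such relaxations. Their $M(K,K)$ operator multiplies the constraints of a linear program in pairs and linearizes the result. Giandomenico, Letchford, Rossi and Smriglio [8] applied it to the clique and non-negativity inequalities. They proved that the projected relaxation $N(K,K)$ satisfies all web and antiweb inequalities, along with certain liftings of them. It is natural to ask whether webs are an instance of something more general, and for which graphs $N(K,K)$ is *exact*, that is, equal to $\mathrm{STAB}(G)$.

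In this paper, we view a web as a sequence of equal intervals wound around a circle. We show that the intervals may have arbitrary lengths, with gaps between them, subject to one local condition. The resulting *winding inequalities* are all satisfied by $N(K,K)$. The derivation is short: an inequality with right-hand side $k$ needs only $k$ products of two clique inequalities.

This leads to complete descriptions. We prove that $N(K,K)$ is exact for a class of complements of circular-arc graphs that includes the complements of all proper and all normal Helly circular-arc graphs. The semidefinite operator $N_+$, applied to the edge relaxation, is not exact on this class. We also prove exactness for near-bipartite graphs, and give a further sufficient condition that involves no geometry.

Finally, we find where exactness stops. For disjointness graphs of open arcs of length at most $\ell$ on a circle of length 1, products of two constraints always suffice when $\ell\le 1/3$. When $\ell>1/3$, no fixed number of factors suffices for all such graphs.

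Section 2 collects the earlier results that we use or extend. The positive results are proved in Sect. 3, the main ones being Theorems 3 and 4. Section 4 contains the negative results, and Sect. 5 some closing remarks.

## 2 Review of known results

### 2.1 Polytopes and inequalities

We write $x(U)$ for $\sum_{v\in U}x_v$, and $\Gamma[v]$ for the set consisting of $v$ and its neighbours. Cliques need not be maximal and may be empty. The non-negativity and edge inequalities define $\mathrm{FRAC}(G)$. The non-negativity inequalities and the clique inequalities $x(C)\le1$ define $\mathrm{QSTAB}(G)$, which equals $\mathrm{STAB}(G)$ when $G$ is perfect [6].

For integers $q\ge1$ and $p\ge2q$, the *$(p,q)$-web* has vertex set $\mathbb Z_p$, two vertices being adjacent when their circular distance is at least $q$. Its *web inequality* is $x(\mathbb Z_p)\le q$ [18]. We follow the terminology of [8,18]; in [2,3] these graphs are called antiwebs.

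Two disjoint vertex sets are *completely joined* if all edges between them are present. If $W_1,\dots,W_s$ induce $(p_j,q_j)$-webs, $Q$ is a clique, and these sets are pairwise completely joined, then we have the *joined web inequality*

$$x(Q)+\sum_{j=1}^s \frac{x(W_j)}{q_j}\le 1 .$$

A graph is *near-bipartite* if $G-\Gamma[v]$ is bipartite for every $v$.

**Theorem 1** (Shepherd [16]) *If $G$ is near-bipartite, then $\mathrm{STAB}(G)$ is described by the non-negativity and joined web inequalities.*

### 2.2 Lift-and-project results

A *clique-disjunctive cut* is an inequality that, for some maximal clique $C$, is valid on the face $x(C)=0$ of $\mathrm{QSTAB}(G)$ and on each face $x_v=1$ with $v\in C$.

**Theorem 2** (Giandomenico et al. [8]) *$N(K,K)$ satisfies all web inequalities and all clique-disjunctive cuts.*

The second assertion covers the antiweb inequalities. It is also shown in [8] that the implied inequalities are closed under the following lifting. Take a stable set $S$, add a vertex $u$ adjacent to $S$ and to all neighbours of $S$, and replace $x_v$ by $x_v+x_u$ for $v\in S$. Giandomenico, Rossi and Smriglio [9] later used a variant of the operator to generate cutting planes.

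Other operators have been studied on the same inequalities. The relaxation $N_+(\mathrm{FRAC}(G))$ satisfies the web inequalities [7], and it is exact for near-bipartite graphs (see [12,3]). Bianchi et al. [3] proved that it is not exact for the complement of an odd hole with one pendant vertex attached. Bianchi, Escalante and Montelar [2] showed that, for coprime $p$ and $q$, the web inequality has rank $p \bmod q$ over $\mathrm{QSTAB}(G)$ with respect to single-variable disjunctions.

### 2.3 Circular arcs and cyclic orders

An *arc* is the image in the circle $\mathbb T=\mathbb R/\mathbb Z$ of a non-empty open interval of length at most 1. The *disjointness graph* of a finite family $(A_v)_{v\in V}$ of arcs has an edge $\{u,v\}$ whenever $A_u\cap A_v=\emptyset$. Its complement is a *circular-arc graph*. That graph is *proper* if the arcs can be chosen so that none properly contains another. It is *normal Helly* if they can be chosen so that no three cover the circle [11].

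Inequalities that bound the weight of a circuit by its winding number occur in the work of Bessy and Thomassé [1] and Charbit and Sebő [5] on cyclic orders of digraphs. Lemma 5 below is a form of their duality argument, whose use of potentials goes back to Minty [14]. Our contribution is the derivation of such inequalities from $M(K,K)$.

## 3 Applying the $M(K,K)$ operator to $\mathrm{QSTAB}(G)$

### 3.1 Definition and elementary results

To *linearize* a quadratic polynomial, replace $x_v^2$ by $x_v$ and each product $x_ux_v$ by a new variable $x_{uv}=x_{vu}$. Put $x_{vv}=x_v$ and $X(U,W)=\sum_{u\in U}\sum_{w\in W}x_{uw}$. Linearizing the pairwise products of the constraints of $\mathrm{QSTAB}(G)$ gives $x_{uv}\ge0$ and

$$X(\{v\},C)\le x_v \qquad (v\in V,\ C \text{ a clique}), \tag{1}$$

$$x(C)+x(D)-X(C,D)\le 1\qquad (C,D\text{ cliques}). \tag{2}$$

As in [8], we call these the *clique-variable* and *clique-product* inequalities (CVIs and CPIs). The polytope that they define is $M(K,K)$, and its projection onto the variables $x_v$ is $N(K,K)$. Allowing non-maximal cliques adds only redundant constraints. Taking $C=\{u,v\}$ in (1) shows that $x_{uv}=0$ for every edge $\{u,v\}$.

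We record two standard facts (cf. [12]).

**Lemma 1** *Let $f$ and $g$ be affine functions.*

*(a) If $f,g\ge0$ on $\mathrm{QSTAB}(G)$, then the linearization of $fg$ is non-negative on $M(K,K)$.*

*(b) If $f\ge0$ on the face $x_v=1$ of $\mathrm{QSTAB}(G)$, then the linearization of $x_vf$ is non-negative on $M(K,K)$.*

*Proof* By Farkas' lemma, the functions in (a) are non-negative combinations of the functions $x_v$ and $1-x(C)$. Expanding their product proves (a). For (b), if $x_v=0$, then $x_{uv}=0$ for all $u$ and the linearization vanishes. Otherwise, by (1), the point $y=(x_{uv}/x_v)_{u\in V}$ lies on the stated face, and the linearization equals $x_vf(y)$. □

### 3.2 Winding inequalities

Let $p$ and $k$ be positive integers. A *spiral* in an arbitrary graph $G$, with *winding number* $k$, is a sequence $(I_i)_{i\in\mathbb Z}$ of non-empty bounded open intervals of $\mathbb R$, labelled by vertices $v_i$, with the following properties.

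- **(S1)** Each $I_i$ lies entirely to the left of $I_{i+1}$. Moreover, $I_{i+p}=I_i+k$ and $v_{i+p}=v_i$.
- **(S2)** If $I_i$ and $I_j$ are disjoint modulo 1, then $\{v_i,v_j\}\in E$.
- **(S3)** For all $i,m\in\mathbb Z$, the intervals $I_j$ that meet $I_i+m$ all lie in one interval of length 1.

The associated *winding inequality* is

$$\sum_{i=1}^p x_{v_i}\le k. \tag{3}$$

Labels may repeat, and $G$ may have more edges than (S2) requires. By (S3) with $m=0$, every $I_i$ has length at most 1.

For the $(p,q)$-web, let $d=\gcd(p,q)$. For $c=1,\dots,d$, take the intervals $\big((c+iq)/p,\,(c+iq+q)/p\big)$, labelled $c+iq \bmod p$. A translate of one of them meets at most two consecutive ones, so (S3) holds. We obtain $d$ spirals, each with period $p/d$ and winding number $q/d$. Their winding inequalities sum to the web inequality.

Now fix any spiral; "interval" will mean one of the $I_i$. We extend the notation $x(\cdot)$ and $X(\cdot,\cdot)$ to finite sets of intervals by means of their labels.

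Call a real number *free* if it lies in no interval. The free numbers form a non-empty closed set that is invariant under translation by $k$. Choose a free number $t_0$. For $m=1,\dots,k$, let $t_m$ be the largest free number not exceeding $t_{m-1}+1$. Put $r_m=t_m-m$ for $m=0,\dots,k$. Then

$$r_k\le\dots\le r_1\le r_0=t_0\le t_1\le\dots\le t_k=r_k+k,$$

and $r_0$ and $r_k$ are free. Thus $t_m$ moves forwards along the spiral and $r_m$ moves backwards, and together they sweep out one period. We define four sets of intervals:

- for $1\le m\le k$, $\mathcal C_m$ consists of those contained in $[t_{m-1},t_m]$;
- for $1\le m\le k$, $\mathcal D_m$ consists of those that meet $[r_m,r_{m-1}]$;
- for $0\le m\le k$, $\mathcal E_m$ consists of the one containing $r_m$, if there is one;
- for $0\le m\le k$, $\mathcal Q_m$ consists of those that meet $J+m$ if $\mathcal E_m=\{J\}$, and is empty otherwise.

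Note that $\mathcal E_0=\mathcal E_k=\emptyset$.

**Lemma 2** *In each of the sets $\mathcal C_m$, $\mathcal D_m$ and $\mathcal Q_m$, the labels are distinct and form a clique.*

*Proof* Distinct intervals within a segment of length 1 are disjoint modulo 1. By (S2), it therefore suffices to place each set in such a segment. For $\mathcal C_m$ we use $t_m\le t_{m-1}+1$, and for $\mathcal Q_m$ we use (S3).

If $r_m=r_{m-1}$, then $\mathcal D_m$ has at most one member. Otherwise, $(t_m,t_{m-1}+1]$ is non-empty and contains no free number. Being connected, it lies in a single interval $I$. Hence $(r_m,r_{m-1}]\subseteq I-m$. The members of $\mathcal D_m$ are open, so they all meet $I-m$, and (S3) applies. □

**Lemma 3** *We have*

$$\sum_{m=1}^k\big(x(\mathcal C_m)+x(\mathcal D_m)\big)-\sum_{m=1}^{k-1}x(\mathcal E_m)=\sum_{i=1}^p x_{v_i}.$$

*Proof* The segment $[r_k,t_k]$ has length $k$ and free endpoints. It thus contains exactly one period of the spiral, and no other interval contributes to the left-hand side. An interval in $[t_0,t_k]$ belongs to exactly one $\mathcal C_m$, and to no $\mathcal D_m$ or $\mathcal E_m$.

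Now take an interval $(\alpha,\beta)$ in $[r_k,r_0]$. Let $m'$ be the least index with $r_{m'}<\beta$, and $m''$ the least with $r_{m''}\le\alpha$. The interval belongs to $\mathcal D_m$ exactly when $m'\le m\le m''$, and to $\mathcal E_m$ exactly when $m'\le m<m''$. So it too is counted once. □

**Lemma 4** *For $m=1,\dots,k$, every point of $M(K,K)$ satisfies*

$$X(\mathcal C_m,\mathcal D_m)\le X(\mathcal E_m,\mathcal Q_m\cap\mathcal C_m)+X(\mathcal E_{m-1},\mathcal Q_{m-1}\cap\mathcal C_m). \tag{4}$$

*Proof* Suppose that $I\in\mathcal C_m$ and $J\in\mathcal D_m$ give a non-zero term on the left. Their labels are not adjacent, so by (S2), $I$ meets $J+j$ for some integer $j$. Since $J$ has length at most 1 and meets $[r_m,r_{m-1}]$, we have

$$I\subseteq(r_{m-1}+m-1,\ r_m+m),\qquad J\subseteq(r_m-1,\ r_{m-1}+1).$$

These inclusions force $j\in\{m-1,m\}$.

If $j=m$, then $J$ contains a point below $r_m$. It also contains a point of $[r_m,r_{m-1}]$, so $J\in\mathcal E_m$ and $I\in\mathcal Q_m$. If $j=m-1$, then $J$ contains a point above $r_{m-1}$, and in the same way $J\in\mathcal E_{m-1}$ and $I\in\mathcal Q_{m-1}$. In either case the term also occurs on the right, where all terms are non-negative. □

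**Theorem 3** *For every graph, $N(K,K)$ satisfies all winding inequalities. An inequality with winding number $k$ follows from $k$ CPIs and at most $k-1$ CVIs, each with multiplier 1, together with non-negativity and the equations $x_{uv}=0$ for edges.*

*Proof* Sum (4) over $m$. As $\mathcal C_m$ and $\mathcal C_{m+1}$ are disjoint, Lemma 2 and the CVIs give

$$\sum_{m=1}^k X(\mathcal C_m,\mathcal D_m)\le\sum_{m=1}^{k-1}X(\mathcal E_m,\mathcal Q_m)\le\sum_{m=1}^{k-1}x(\mathcal E_m).$$

By Lemma 2 again, we may sum the CPIs of the pairs $\mathcal C_m,\mathcal D_m$ to obtain

$$\sum_{m=1}^k\big(x(\mathcal C_m)+x(\mathcal D_m)\big)-\sum_{m=1}^kX(\mathcal C_m,\mathcal D_m)\le k.$$

Adding the two inequalities and applying Lemma 3 yields (3). □

### 3.3 Complete descriptions

Call a family of arcs *tame* if there are no members $A_u,A_v,A_w,A_z$, not necessarily distinct, such that

$$A_u\cup A_v\cup A_w=\mathbb T\quad\text{and}\quad A_z\cap(A_u\cup A_v)=\emptyset .$$

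A family in which no three arcs cover the circle is tame. So is a family in which no arc properly contains another, since the two conditions place the closure of $A_z$ inside $A_w$.

Let $G$ be the disjointness graph of a finite family. Write $A_v$ as the image of an interval $J_v$ with left endpoint $e_v\in[0,1)$. Adjacent vertices have distinct left endpoints. For adjacent $u$ and $v$, put $\kappa(u,v)=0$ if $e_u<e_v$, and $\kappa(u,v)=1$ otherwise. For a closed walk $W=(v_0,v_1,\dots,v_p=v_0)$ in $G$ with $p\ge2$, put $k(W)=\sum_{i=1}^p\kappa(v_{i-1},v_i)$.

**Lemma 5** (cf. [1,5,14]) *If $x\in[0,1]^V$ satisfies $\sum_{i=1}^p x_{v_i}\le k(W)$ for every closed walk $W$, then $x\in\mathrm{STAB}(G)$.*

*Proof* Replace each edge by two opposite directed edges, and give $(u,v)$ the length $\kappa(u,v)-x_u$. No directed cycle has negative length. Hence there are numbers $\phi_v$ with $\phi_u+x_u\le\phi_v+\kappa(u,v)$ for every directed edge $(u,v)$. For an edge with $e_u<e_v$, this gives

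$$\phi_u+x_u\le\phi_v,\qquad \phi_v+x_v\le\phi_u+1 .$$

The half-open intervals $[\phi_v,\phi_v+x_v)$ of adjacent vertices are therefore disjoint modulo 1. Pick a point of $\mathbb T$ uniformly at random, and take the vertices whose intervals contain it modulo 1. This is a stable set whose expected incidence vector is $x$. □

**Lemma 6** *If the family is tame, then every closed walk $W$ is the label sequence of a spiral with winding number $k(W)$.*

*Proof* Extend the walk periodically. Put $I_i=J_{v_i}+m_i$, where $m_0=0$ and $m_{i+1}-m_i=\kappa(v_i,v_{i+1})$. The left endpoint of $I_{i+1}$ exceeds that of $I_i$ by a number in $(0,1)$. Since the two arcs are disjoint, $I_{i+1}$ lies between $I_i$ and $I_i+1$. This proves (S1), and shows that any two consecutive intervals lie in a segment of length 1. Property (S2) holds by the definition of $G$.

Suppose that (S3) fails for $J=I_l+m$. The intervals that meet $J$ are consecutive. Among them, choose $I_i$ and $I_j$ that do not lie in a common segment of length 1, with $i\le j$ and $j-i$ minimal. Then $j\ge i+2$. The set $I_i\cup J\cup I_j$ is connected and has length greater than 1, so the arcs of $v_i$, $v_j$ and $v_l$ cover $\mathbb T$. By minimality, $I_{i+1}$ shares a segment of length 1 with $I_i$, and another with $I_j$. The arc of $v_{i+1}$ is thus disjoint from those of $v_i$ and $v_j$, contrary to tameness. □

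**Theorem 4** *If $G$ is the disjointness graph of a finite tame family of arcs, then $\mathrm{STAB}(G)$ is described by the bounds $0\le x\le1$ and the winding inequalities, and*

$$N(K,K)=\mathrm{STAB}(G).$$

*In particular, this holds for the complement of every proper or normal Helly circular-arc graph.*

*Proof* Let $P$ be the set defined by the bounds and the winding inequalities. Theorem 3 gives $\mathrm{STAB}(G)\subseteq N(K,K)\subseteq P$. Lemmas 5 and 6 give $P\subseteq\mathrm{STAB}(G)$. □

An odd hole with a pendant vertex is the intersection graph of arcs of length less than $1/3$. By the result of [3] quoted in Sect. 2.2, Theorem 4 thus covers infinitely many graphs for which $N_+(\mathrm{FRAC}(G))$ is not exact.

### 3.4 New facets

We now check that Theorem 3 goes beyond Theorem 2 and its liftings.

**Proposition 1** *For every even $q\ge6$, there is a graph $G$ on $4q-2$ vertices for which $x(V)\le q$ is a facet-inducing winding inequality and not a clique-disjunctive cut. Moreover, $G$ contains no induced $(p',q)$-web for any $p'$, and its complement is connected.*

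*Proof* Let $p=4q-2$, and rescale the circle to have length $p$. For $i\in\mathbb Z_p$, put $\sigma(i)=i+q+(-1)^i$, and let $A_i$ run from $i$ to $\sigma(i)$. Let $G$ be the disjointness graph. Its complement is connected, since $A_i$ meets $A_{i+1}$. The arcs have length at most $q+1\le p/3$, so the family is tame.

The map $\sigma$ changes parity, $\sigma^2(i)=i+2q$, and $\gcd(2q,p)=2$. Hence $\sigma$ is a single cycle of length $p$. The arcs have total length $pq$, so this closed walk has winding number $q$. By Lemma 6, $x(V)\le q$ is a winding inequality.

Every non-integer point lies in exactly $q$ arcs, which form a stable set satisfying the inequality at equality. As the point passes $\sigma(i)$, vertex $i$ is exchanged for $\sigma(i)$. Any equation satisfied by all these stable sets therefore has equal coefficients on all vertices. So the inequality induces a facet.

Suppose that $A_j$ is the next arc after $A_i$ in a set of pairwise disjoint arcs. By considering parities, the forward distance from $i$ to $j$ is at least $q+\frac12\big((-1)^i-(-1)^j\big)$. Four disjoint arcs would need a circle of length at least $4q>p$, so cliques have at most three vertices. For any clique $C$, the point equal to $0$ on $C$ and $1/3$ elsewhere thus lies in $\mathrm{QSTAB}(G)$. It has $x(V)\ge(4q-5)/3>q$. Hence the inequality is not clique-disjunctive.

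Finally, $A_{2j+1}\subset A_{2j}$, so every neighbour of $2j$ is a neighbour of $2j+1$. No two vertices of a web have nested neighbourhoods. An induced web therefore has at most $p/2=2q-1$ vertices, whereas a $(p',q)$-web has at least $2q$. □

Lifting a web inequality preserves the induced web, its coefficients and the right-hand side. Lifting a clique-disjunctive cut as in Sect. 2.2 gives another such cut: add $u$ to $C$ if $C$ meets $S$, and extend to a maximal clique. So these facets arise in neither way. Since the complement of $G$ is connected, they are not joined web inequalities either.

### 3.5 Joins and bicliques

The results of this subsection do not require a representation by arcs.

**Lemma 7** *Let $V_1,\dots,V_s\subseteq V$ be pairwise completely joined. Suppose that, for each $j$, the inequality $a_j^{\mathrm T}x\le1$ is valid for the relaxation $N(K,K)$ of the induced subgraph $G[V_j]$. Then $\sum_j a_j^{\mathrm T}x\le1$ is valid for the relaxation $N(K,K)$ of $G$.*

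*Proof* Fix a point of $M(K,K)$. Let $\lambda_j$ be the maximum of $x(C)+x(D)-X(C,D)$ over cliques $C,D\subseteq V_j$, attained at $C_j,D_j$. The CPI for the cliques $\bigcup_jC_j$ and $\bigcup_jD_j$ reads $\sum_j\lambda_j\le1$.

If $\lambda_j=0$, then $x$ vanishes on $V_j$. Otherwise, restrict the point to $V_j$ and divide it by $\lambda_j$. The result satisfies the CPIs of $G[V_j]$ by the choice of $\lambda_j$, and the remaining constraints because they are homogeneous. In both cases $a_j^{\mathrm T}x\le\lambda_j$, and we sum over $j$. □

Combining Lemma 7 with Theorems 1 and 3, we obtain:

**Theorem 5** *For every graph, $N(K,K)$ satisfies all joined web inequalities. If $G$ is near-bipartite, then $N(K,K)=\mathrm{STAB}(G)$.*

Lovász and Schrijver [12, Lemma 1.5] showed that an inequality with non-negative coefficients is implied by their semidefinite operator if it holds on every face $x_v=1$ of the initial relaxation. In the next theorem, a biclique takes the place of semidefiniteness.

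**Theorem 6** *Let $U$ and $U'$ be completely joined, and let $a\ge0$ and $\beta>0$. Suppose that $a^{\mathrm T}x\le\beta$ is valid on each of the faces of $\mathrm{QSTAB}(G)$ defined by $x(U)=0$, by $x(U')=0$, and by $x_v=1$ for $v\notin U\cup U'$. Then it is valid for $N(K,K)$.*

*Proof* Write $a^{\mathrm T}x=f+f'+f_0$, where the three terms are supported on $U$, $U'$ and the remaining vertices. Put $\Delta=\beta-a^{\mathrm T}x$. Since $\Delta+f+f'=\beta-f_0$, we have the identity

$$\beta\Delta=(\Delta+f)(\Delta+f')+f_0\Delta-ff'.$$

Setting coordinates to zero preserves membership of $\mathrm{QSTAB}(G)$, so $\Delta+f$ and $\Delta+f'$ are non-negative on it. By Lemma 1, the first two terms on the right have non-negative linearizations. The linearization of $ff'$ vanishes, because it involves only edges. □

**Corollary 1** *Let $U$ and $U'$ be completely joined. If $G-U$, $G-U'$ and all the graphs $G-\Gamma[v]$ with $v\notin U\cup U'$ are perfect, then $N(K,K)=\mathrm{STAB}(G)$.*

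*Proof* The faces in Theorem 6 are then integral. So the theorem applies to every facet of $\mathrm{STAB}(G)$ other than the non-negativity inequalities. □

## 4 Limits of the operator

### 4.1 Stability number two

When there is no stable set of size three, exactness has a simple characterization.

**Proposition 2** *If $G$ has stability number at most 2, then $N(K,K)=\mathrm{STAB}(G)$ if and only if $V$ is a union of three cliques.*

*Proof* Suppose that $V$ is a union of three cliques, and extend one of them to a maximal clique $C$. Then $G-C$ is the complement of a bipartite graph, and each $G-\Gamma[v]$ is complete. All these graphs are perfect. So every inequality valid for $\mathrm{STAB}(G)$ is clique-disjunctive, and Theorem 2 applies.

Conversely, suppose that $N(K,K)$ satisfies $x(V)\le2$. By Farkas' lemma, $2-x(V)$ agrees on 0–1 vectors with a non-negative combination of products of two constraints. Evaluating at $x=0$ shows that some product $(1-x(C))(1-x(D))$ has a positive multiplier. This product must vanish on every stable set of size two. Hence $V\setminus(C\cup D)$ is a clique. □

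Thus perfection of all the graphs $G-\Gamma[v]$ does not by itself imply exactness. Also, deciding exactness is NP-hard, since 3-colouring triangle-free graphs is NP-complete [13].

### 4.2 Arcs that cover the circle

For $t\ge2$, consider all products of at most $t$ factors, each of the form $x_v$ or $1-x(C)$ with $C$ a clique. Require these products to be non-negative, linearize using $x_v^2=x_v$, and let $N_t(G)$ be the projection onto the original variables. Then $N_2(G)=N(K,K)$, and $N_t(G)$ is at least as strong as level $t-1$ of the Sherali–Adams hierarchy [17] applied to $\mathrm{QSTAB}(G)$.

Let $s=2^h$ with $h\ge3$, and let $\Lambda=\{0,\dots,s-1\}^2$. The graph $G_s$ has vertices $u_a$, $y_{ab}$ and $w_{ab}$ for $(a,b)\in\Lambda$. Its edges are as follows:

- $u_a$ is adjacent to $y_{a'b}$ and to $w_{a'b}$ whenever $a\le a'$;
- $w_{ab}$ is adjacent to $y_{a'b'}$ whenever $b\le b'$.

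The graph is tripartite, so its cliques have at most three vertices. Given $\rho_1<\rho_2<\rho_3<\rho_1+1$ and a sufficiently small $\delta>0$, it is the disjointness graph of the arcs

$$u_a:(\rho_1-a\delta,\ \rho_2+a\delta),\qquad y_{ab}:(\rho_2+a\delta,\ \rho_3-b\delta),\qquad w_{ab}:(\rho_3-b\delta,\ \rho_1+1-a\delta). \tag{5}$$

The next lemma is Roth's orthogonal function construction from discrepancy theory [15], applied to the van der Corput point set. A *rectangle* is a subset of $\Lambda$ that is a product of two sets of consecutive integers.

**Lemma 8** *There is a function $c:\Lambda\to\mathbb Z$ whose partial sums $R(i,j)=\sum_{a\le i,\,b\le j}c(a,b)$ have the following properties:*

*(a) $R\ge0$ on $\Lambda$;*

*(b) every rectangle on which $R$ is everywhere positive has fewer than $16s$ points;*

*(c) $\sum_\Lambda R=(h-2)s^3/64$ and $\|c\|_1\le s^2\sqrt{h-2}$.*

*Proof* Let $Z$ consist of the $s$ points $(i,i^*)$, where $i^*$ is obtained by reversing the $h$ binary digits of $i$. A *box* is a rectangle whose sides have the form $\{m2^r,\dots,(m+1)2^r-1\}$. A box with $s$ points prescribes each digit of $i$ exactly once, so it contains exactly one point of $Z$.

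For $r=1,\dots,h-2$, there are $2s$ boxes of shape $2^r\times2^{h-1-r}$. Each contains at most one point of $Z$, so exactly $s$ of them avoid $Z$. Let $\mathcal B$ be the set of all $(h-2)s$ boxes found in this way.

For $B\in\mathcal B$, let $H_B$ be its Haar function. This is the product of two functions of one variable, each equal to $1$ on the first half of the corresponding side of $B$, to $-1$ on the second half, and to $0$ elsewhere. Put $c=\sum_{B\in\mathcal B}H_B$.

On a side with $l$ points, the one-dimensional partial sums are $1,2,\dots,l/2,\dots,1,0$, with total $l^2/4$. The partial sums of $H_B$ are thus non-negative, vanish outside $B$, and have total $(s/2)^2/16=s^2/64$. This proves (a) and the first part of (c), and shows that $R$ vanishes on $Z$.

The functions $H_B$ are orthogonal, so $\|c\|_2^2=(h-2)s^2/2$. The inequality $\|c\|_1\le s\|c\|_2$ completes the proof of (c).

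Finally, any $l$ consecutive integers in $\{0,\dots,s-1\}$ contain a side of a box with more than $l/4$ points. A rectangle with at least $16s$ points therefore contains a box with $s$ points, and so meets $Z$. This proves (b). □

With $c$ as in Lemma 8, define the affine function

$$f(x)=\sum_{c(a,b)>0}c(a,b)\,\big(1-x_{u_a}-x_{w_{ab}}\big)+\sum_{c(a,b)<0}c(a,b)\,x_{y_{ab}}.$$

We identify stable sets with their incidence vectors. For $(i,j)\in\Lambda$, we will use the stable set

$$S_{ij}=\{u_a:a>i\}\cup\{y_{ab}:a\le i,\ b\le j\}\cup\{w_{ab}:a\le i,\ b>j\}.$$

**Lemma 9** *The inequality $f\ge0$ is valid for $\mathrm{STAB}(G_s)$, and $f(S_{ij})=R(i,j)$ for all $(i,j)\in\Lambda$.*

*Proof* Let $S$ be stable. Each factor $1-x_{u_a}-x_{w_{ab}}$ is non-negative on $S$, so we may assume that $S$ contains some $y_{ab}$. Let $i$ be the largest first index, and $j$ the largest second index, among such vertices. For $a\le i$ and $b\le j$, neither $u_a$ nor $w_{ab}$ is in $S$. For all other pairs, $y_{ab}\notin S$. Hence $f(S)\ge R(i,j)\ge0$.

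On $S_{ij}$, both $1-x_{u_a}-x_{w_{ab}}$ and $x_{y_{ab}}$ equal 1 if $a\le i$ and $b\le j$, and equal 0 otherwise. This proves the second assertion. □

**Lemma 10** *For every $t\ge2$ and all sufficiently large $h$, the inequality $f\ge0$ is not valid for $N_t(G_s)$.*

*Proof* Suppose that it is valid. By Farkas' lemma, on stable sets we have

$$f=\sum_g\lambda_g\,g,\qquad\lambda_g>0, \tag{6}$$

where each $g$ is a product of at most $t$ constraints, possibly the empty product. Each $g$ takes values in $\{0,1\}$ on stable sets. We discard those that vanish on all of them.

We first bound the multipliers. The monomials $x^T=\prod_{v\in T}x_v$, for $T$ stable, form a basis of the real functions on stable sets. Put $\theta=4^{-t}/2$, and define a linear functional on this space by $L(x^T)=\theta^{|T|}$. The definition of $f$ gives $L(f)\le\|c\|_1$.

Each $g$ has the form $x^T\prod_l(1-x(C_l))$ with $|T|\le t$. Since $g$ does not vanish identically, $T$ is stable and disjoint from every $C_l$. Expanding gives $x^T$ and fewer than $4^t$ other terms, each of the form $\pm x^{T'}$ with $T'\supsetneq T$. Hence

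$$L(g)\ge\theta^{|T|}(1-4^t\theta)\ge\theta^t/2 .$$

Applying $L$ to (6), we obtain

$$\sum_g\lambda_g\le2\theta^{-t}\|c\|_1. \tag{7}$$

Next, we bound the number of sets $S_{ij}$ on which a given $g$ is positive. Whether a vertex belongs to $S_{ij}$ depends on at most one threshold for $i$ and one for $j$. Since $g$ involves at most $3t$ vertices, $\Lambda$ splits into at most $(3t+1)^2$ rectangles on which $g(S_{ij})$ is constant. If the constant is 1, then (6) and Lemma 9 show that $R$ is positive throughout the rectangle. By Lemma 8(b),

$$\sum_{(i,j)\in\Lambda}g(S_{ij})\le16s(3t+1)^2. \tag{8}$$

Now sum (6) over all the sets $S_{ij}$. By (7), (8) and Lemma 8(c),

$$\frac{(h-2)s^3}{64}\le32\,(3t+1)^2\,\theta^{-t}s^3\sqrt{h-2}.$$

For fixed $t$, this fails when $h$ is large. □

**Theorem 7** *Let $\mathcal A$ be a collection of arcs that contains every subarc of each of its members.*

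*(a) If no three members cover the circle, then $N(K,K)=\mathrm{STAB}(G)$ for the disjointness graph $G$ of every finite subfamily.*

*(b) Otherwise, for every $t\ge2$, some finite subfamily has a disjointness graph $G$ with $N_t(G)\ne\mathrm{STAB}(G)$.*

*For the collection of all arcs of length at most $\ell$, case (a) holds if and only if $\ell\le1/3$.*

*Proof* Part (a) follows from Theorem 4. For (b), a cover by at most three open arcs provides points $\rho_1<\rho_2<\rho_3<\rho_1+1$ that cut the circle into three closed arcs, each contained in a member of $\mathcal A$. For small $\delta$, all the arcs (5) are then subarcs of members of $\mathcal A$. Lemmas 9 and 10 now apply. The last assertion holds because three open arcs of length at most $\ell$ can cover $\mathbb T$ exactly when $\ell>1/3$. □

## 5 Conclusions

The web inequalities belong to a much larger class of inequalities implied by $M(K,K)$. This class is rich enough to describe the stable set polytope for every finite tame family of arcs, and with joins it handles all near-bipartite graphs. For collections of arcs closed under taking subarcs, Theorem 7 shows that there is no intermediate behaviour: either products of two constraints always suffice, or no fixed number of factors does.

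Tameness is only a sufficient condition for an individual family, and we have not characterized the individual families for which $N(K,K)$ is exact. We have also not addressed computation. Since a winding inequality is derived from few CPIs and CVIs, it would be worth testing whether spirals can guide the selection of constraints in the algorithms of [8,9], or in the related semidefinite relaxations of [4].

## References

1. Bessy, S., Thomassé, S.: Spanning a strong digraph by α circuits: a proof of Gallai's conjecture. Combinatorica **27**, 659–667 (2007)
2. Bianchi, S., Escalante, M., Montelar, M.S.: Lift-and-project ranks of the stable set polytope of joined a-perfect graphs. arXiv:1504.07888 (2015)
3. Bianchi, S., Escalante, M., Nasini, G., Tunçel, L.: Lovász–Schrijver SDP-operator, near-perfect graphs and near-bipartite graphs. Math. Program. **162**, 201–223 (2017)
4. Battista, F., Rossi, F., Smriglio, S.: Application of the Lovász–Schrijver operator to compact stable set integer programs. Optimization Online (2024)
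5. Charbit, P., Sebő, A.: Cyclic orders: equivalence and duality. Combinatorica **28**, 131–143 (2008)
6. Chvátal, V.: On certain polytopes associated with graphs. J. Comb. Th. (B) **18**, 138–154 (1975)
7. Giandomenico, M., Letchford, A.N.: Exploring the relationship between max-cut and stable set relaxations. Math. Program. **106**, 159–175 (2006)
8. Giandomenico, M., Letchford, A.N., Rossi, F., Smriglio, S.: An application of the Lovász–Schrijver $M(K,K)$ operator to the stable set problem. Math. Program. **120**, 381–401 (2009)
9. Giandomenico, M., Rossi, F., Smriglio, S.: Strong lift-and-project cutting planes for the stable set problem. Math. Program. **141**, 165–192 (2013)
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
11. Lin, M.C., Soulignac, F.J., Szwarcfiter, J.L.: Normal Helly circular-arc graphs and its subclasses. Discr. Appl. Math. **161**, 1037–1059 (2013)
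12. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Opt. **1**, 166–190 (1991)
13. Maffray, F., Preissmann, M.: On the NP-completeness of the $k$-colorability problem for triangle-free graphs. Discr. Math. **162**, 313–317 (1996)
14. Minty, G.J.: A theorem on $n$-coloring the points of a linear graph. Amer. Math. Monthly **69**, 623–624 (1962)
15. Roth, K.F.: On irregularities of distribution. Mathematika **1**, 73–79 (1954)
16. Shepherd, F.B.: Applying Lehman's theorems to packing problems. Math. Program. **71**, 353–367 (1995)
17. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discr. Math. **3**, 411–430 (1990)
18. Trotter, L.E.: A class of facet producing graphs for vertex packing polyhedra. Discr. Math. **12**, 373–388 (1975)
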